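# The Exact Trade-off between Accuracy and Monotonicity for Kernel-Size Bounds in Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The average kernel size of Gottschling, Gawlikowski and Caprio locates the best achievable prediction error within a factor 2 in every metric target space. Unlike that error, it can decrease when information is removed from the input. We show that this defect cannot be repaired. Consider any score computed from the joint law of $N$ conditionally independent targets, and require that degrading the input lowers it by a factor of at most $\lambda\in[1,2]$. On target spaces with distances in $[1,\Delta]$, the best worst-case approximation factor is of order $\Delta^{1-\log_2\lambda}$, for every $N$. For the $p$-th power loss, $\lambda\ge2^{1/p}$ and $\Delta$ a power of two, it equals $\lambda\Delta^{1-\log_2\lambda}$. The optimum is attained by the average kernel size with a lowered exponent. Hence the factor 2 is optimal, both for estimating the error and for comparing inputs. For exactly monotone averaged scores we also prove a nearly logarithmic lower bound on $n$-point spaces, and we show that Euclidean targets with $p>2$ need $N\asymp\Delta^{p/2-1}$ replicates for a bounded factor.

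## 1 Introduction

We consider the following prediction problem:
$$\text{predict }Y\in\mathcal Y\text{ from an input }X,\text{ with loss }d(Y,\cdot)^p,$$
where $(\mathcal Y,d)$ is a finite metric space and $p\in[1,\infty)$. Let $\mu_X$ be the conditional law of $Y$. The **optimal error** is
$$\mathcal R(Y|X)=\big(\mathbb E\,R(\mu_X)\big)^{1/p},\qquad R(\mu)=\min_{z\in\mathcal Y}\int d(y,z)^p\,\mu(dy).$$
As in the ideal sampling design of Gottschling, Gawlikowski and Caprio [1], *replicates* $Y_1,\dots,Y_N$ are conditionally independent with law $\mu_X$. The distributional form of their accuracy bound [1, Theorem 2.9] is
$$\mathcal R(Y|X)\le\operatorname{Kersize}_p(Y|X):=\big(\mathbb E\,d(Y_1,Y_2)^p\big)^{1/p}\le2\,\mathcal R(Y|X).\tag{1.1}$$

We call $X'$ a **degradation** of $X$ if $Y\to X\to X'$ is a Markov chain. Adding input noise and extracting features are examples. Degradation never lowers $\mathcal R$. We ask how well a quantity obtained from replicates can combine this property with (1.1).

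**Definition 1.1 (Replicate scores).** An *$N$-replicate score* on $\mathcal Y$ is any function $S(Y|X)$ of the joint law of $(Y_1,\dots,Y_N)$.

- It has *width* $D$ if $\mathcal R\le S\le D\mathcal R$ for all $(Y,X)$.
- It is *$\lambda$-monotone* if $S(Y|X)\le\lambda S(Y|X')$ for every degradation $X'$. For $\lambda=1$ we say *monotone*.
- It is *averaged* if $S^p=\mathbb E\,F(Y_1,\dots,Y_N)$ for some $F:\mathcal Y^N\to\mathbb R$.

A score may be tailored to $\mathcal Y$, and it may be nonlinear or discontinuous. Since $\mathcal R$ is monotone, a score of width $D$ is $D$-monotone. The average kernel size thus has $N=D=\lambda=2$.

### 1.1 Challenges

**(i) The average kernel size can prefer the worse input.** Its growth under input noise is presented in [1] as evidence that it measures aleatoric uncertainty. Already on four target points it can fall while the optimal error rises (Section 3).

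**(ii) Embedding theory covers only two replicates.** Monotone averaged scores with $N=2$ correspond to Hilbert space embeddings. No such description is available for $N>2$ or for nonlinear scores.

**(iii) Additional replicates can help.** They do so on Euclidean targets (Theorem 2.5). A lower bound for all $N$ must therefore go beyond the pairwise case.

### 1.2 Contributions

We prove a *distribution-free comparison inequality* for the distance between replicates (Theorem 2.1).

We determine the *accuracy–monotonicity trade-off* over all replicate scores (Theorem 2.2). Neither $D=2$ nor $\lambda=2$ can be improved (Corollary 2.3).

We obtain *bounds for structured targets* (Theorems 2.4 and 2.5, Proposition 2.6). Table 1 lists the case $\lambda=1$.

| Target spaces | Scores | Best worst-case width |
|---|---|---|
| Distances in $[1,\Delta]$ | All, any $N$ | $\Theta(\Delta)$ |
| $n$ points, $p\le2$ | Averaged, fixed $N$ | $(\log n)^{1-o(1)}$ |
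| Euclidean, distances in $[1,\Delta]$, $p>2$ | Averaged, any $N$ | $\Theta_p\big((1+\Delta^{p-2}/N^2)^{1/p}\big)$ |
| Subsets of $\ell_q^m$, $p\le2<q$ | Averaged, fixed $N$ | $\Theta_N(m^{1/2-1/q})$ |

*Table 1: The cost of exact monotonicity. Without it, width 2 is available in every row.*

### 1.3 Relation to previous work

**Pairwise measures of uncertainty.** The factor 2 in (1.1) goes back to Cover and Hart [4]. Expected pairwise dissimilarity is Rao's quadratic entropy [13], and the equivalence of monotonicity and concavity is due to DeGroot [5]. By Schoenberg's theorem [14], $\operatorname{Kersize}_p$ is monotone exactly when $d^{p/2}$ is a Hilbertian metric. Naor and Oleszkiewicz [12] prove sharp related moment inequalities in Banach spaces. Theorem 2.1 is in the spirit of the 123 theorem of Alon and Yuster [2], which compares two radii for one real distribution.

**Metric embeddings.** For averaged scores with $N=2$ and $\lambda=1$, expanders force width $\Omega(\Delta)$ and $\Omega(\log n)$ [11]. Bourgain's theorem [3] matches the latter for $p\le2$. Our lower bound follows Enflo [6] in iterating one inequality over dyadic scales. The martingale argument for Proposition 2.6 is adapted from Eskenazis, Mendel and Naor [8].

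**Functionals of finitely many samples.** Frongillo, Kimpara and Waggoner [9] characterize sample-based proper losses as polynomials. Kong [10] proves impossibility results for finite-sample dependence measures under data processing. Neither result involves a comparison with a metric risk. Interpolation in the reciprocal of a subsample size, used in Lemma 7.1, appears in Zhandry's work [15].

**Positioning of the present work.** To our knowledge, earlier lower bounds for this problem apply only to pairwise averaged scores. Theorem 2.2 covers every score, every $N$ and the whole range of $\lambda$.

### 1.4 Outlook and impact

Feature extractors are one direction proposed in [1]. Suppose extracted features are compared with the raw input by a replicate score of bounded width. On general target spaces, a drop of the score by any factor below 2 is then compatible with a pure loss of information.

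### 1.5 Outline

Section 2 states the results and Section 3 gives examples. Sections 4–6 discuss their scope. The proofs follow the references, in Section 7.

## 2 Main results

### 2.1 Problem formulation

Throughout, $N\ge2$ and $\lambda=2^\theta$ with $\theta\in[0,1]$. Let $D_N(\mathcal Y,\lambda)$ be the infimum of the widths of $\lambda$-monotone $N$-replicate scores on $\mathcal Y$. Let $D_N^{\rm av}(\mathcal Y,\lambda)$ be the same infimum over averaged scores. We write $\mathfrak Y_\Delta$ for the finite metric spaces with at least two points whose nonzero distances lie in $[1,\Delta]$.

An averaged score satisfies $S^p=\mathbb E\,H(\mu_X)$, where $H(\mu)=\int F\,d\mu^{\otimes N}$. By homogenization, the possible $H$ are exactly the polynomials of degree at most $N$ on the probability simplex. Width $D$ and $\lambda$-monotonicity become, respectively,
$$R\le H\le D^pR,\qquad\quad \mathbb E\,H(\mu)\le\lambda^pH(\mathbb E\mu)\ \text{ for every random }\mu.\tag{2.1}$$
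For the second equivalence, use $\mathbb E[\mu_X|X']=\mu_{X'}$ in one direction and a constant $X'$ in the other. In particular, an averaged score is monotone exactly when $H$ is concave.

### 2.2 The accuracy–monotonicity trade-off

**Theorem 2.1 (Comparison of replicate distances).** *Let $X'$ be a degradation of $X$. Let $Y_1,Y_2$ be replicates given $X$, and let $Z_1,Z_2$ be replicates given $X'$. Then, for all $t\ge0$,*
$$\mathbb P\big(d(Y_1,Y_2)\le2t\big)\ge\mathbb P\big(d(Z_1,Z_2)\le t\big).$$

Consequently, with the convention $0^0=0$, the score
$$S_\theta(Y|X)=\Delta^{1-\theta}\big(\mathbb E\,d(Y_1,Y_2)^{\theta p}\big)^{1/p}$$
is $2^\theta$-monotone. At $\theta=1$ it is the average kernel size. At $\theta=0$ it records only whether the two replicates agree. Our main result is that this family is optimal.

**Theorem 2.2 (Accuracy–monotonicity trade-off).** *Let $\Delta=2^k$ with $k\in\mathbb N$, $k\geq1$. For all $N$, $p$ and $\theta$,*
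$$\lambda\,\Delta^{1-\theta}\;\le\;\sup_{\mathcal Y\in\mathfrak Y_\Delta}D_N(\mathcal Y,\lambda)\;\le\;\max\{\lambda,2^{1/p}\}\,\Delta^{1-\theta}.$$
*The upper bound is achieved by $S_\theta$. The two bounds coincide when $\lambda\ge2^{1/p}$.*

Taking $\lambda=\Delta=2$ gives part (a) below, because width $D\le 2$ implies 2-monotonicity. Letting $\Delta\to\infty$ gives part (b).

**Corollary 2.3 (Optimality of the factor 2).** *Fix $N$ and $p$.*

*(a) For every $D<2$, some finite metric space has no $N$-replicate score of width $D$.*

*(b) For every $\lambda<2$ and every $D<\infty$, some finite metric space has no $\lambda$-monotone $N$-replicate score of width $D$.*

The same construction gives a bound in terms of the number of target points.

**Theorem 2.4 (Targets with $n$ points).** *There is $c=c(N,p)>0$ such that, for all large $n$, some metric space with at most $n$ points satisfies*
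$$D_N^{\rm av}(\mathcal Y,\lambda)\ge c\left(\frac{\log n}{(\log\log n)^3}\right)^{1-\theta}.$$

For $\lambda=1$ and $p\le2$ this is sharp up to the iterated logarithm. Bourgain's theorem gives a map $f$ into Hilbert space with $d(y,y')\le\|f(y)-f(y')\|\le C\log n\cdot d(y,y')$. By [14] and (1.1), the kernel $\|f(y)-f(y')\|^p$ defines a monotone score of width $O(\log n)$.

### 2.3 Euclidean and normed targets

For Euclidean targets and $p\le2$, the average kernel size is monotone. For $p>2$ the number of replicates matters.

**Theorem 2.5 (The value of replicates for Euclidean targets).** *Let $p>2$ and let $\Delta\geq 1$ be an integer. There are $c_p,C_p>0$, depending only on $p$, such that every Euclidean $\mathcal Y\in\mathfrak Y_\Delta$, of any dimension, satisfies*
$$D_N^{\rm av}(\mathcal Y,1)^p\le C_p\big(1+\Delta^{p-2}/N^2\big).$$
*For $\mathcal Y=\{0,1,\dots,\Delta\}\subset\mathbb R$,*
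$$D_N^{\rm av}(\mathcal Y,1)^p\ge c_p\big(1+\Delta^{p-2}/N^2\big).$$

For other norms, an obstruction appears already for the mean absolute and root-mean-squared errors.

**Proposition 2.6 (Targets in $\ell_q^m$).** *Let $1\le p\le2<q\le\infty$, and equip $\mathcal Y=\{0,\dots,m\}^m$ with the $\ell_q$ distance. Then*
$$\frac{m^{1/2-1/q}}{24N^2}\le D_N^{\rm av}(\mathcal Y,1)\le2m^{1/2-1/q}.$$

## 3 Applications

**Directional targets.** Let $Y$ be uniform on the four compass directions, with distance measured in quarter turns, and let $p=2$. Let $X$ reveal the axis of $Y$. Then $\mathcal R^2=1$ and $\operatorname{Kersize}_2^2=2$. After $X$ is discarded, both equal $3/2$. The optimal error rises while the average kernel size falls.

**Rating scales.** Take the quartic loss on $\{0,\dots,\Delta\}$. By Theorem 2.5, a monotone averaged score of bounded width exists exactly when $N$ is at least a constant multiple of $\Delta$.

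**The tasks of [1].** Scalar squared loss and the Hamming loss satisfy Schoenberg's condition. For these losses the distributional average kernel size is monotone.

## 4 Discussion

The lower bound alternates two operations. Replacing a conditional law by a large random subsample is almost invisible to $N$ replicates. Merging many such subsamples is a degradation, and in a suitable geometry it halves the typical distance between replicates. Each round therefore halves the distance scale, while the score may fall only by $\lambda$.

At $\lambda=1$ the conclusion is that, in the worst case and up to a factor $2^{1/p}$, a monotone score does no better than one that ignores the metric.

## 5 Limitations & Future Work

First, our results concern the ideal replicate design, and not the threshold-based Algorithm 1 of [1]. Second, Theorem 2.2 leaves a factor of at most $2^{1/p}$ when $\lambda<2^{1/p}$. Third, Theorems 2.4 and 2.5 and Proposition 2.6 concern averaged scores only. We do not know the sharp dependence on $N$ in Theorem 2.4 or Proposition 2.6. We also do not know whether a fixed $N$ permits a monotone score of bounded width for $\ell_1$ targets with $p=2$.

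## 6 Conclusion

On general metric targets, no finite number of replicates improves on the worst-case guarantees of the average kernel size. Better monotonicity costs a power of the ratio between the largest and smallest distances, and lowering the exponent achieves the optimal power.

## 7 Proofs

We use two classical results.

- **Markov's inequality.** If a polynomial of degree at most $N$ maps an interval of length $\ell$ into an interval of length $\omega$, then its derivative there is bounded in absolute value by $N^2\omega/\ell$.
- **Erdős–Sachs [7].** For $c,g\ge3$ there is a $c$-regular graph of girth at least $g$ on at most $4c^g$ vertices. Its bipartite double cover also has girth at least $g$, and has a proper edge colouring with $c$ colours by König's theorem.

Let $\hat\nu_l$ denote the empirical measure of $l$ independent samples from $\nu$.

**Lemma 7.1 (Subsampling).** *For $K\ge2N$ there are real numbers $w_l$, indexed by $l\in\{1,\dots,N-1,K\}$, such that $\sum_lw_l=1$, $\sum_{l<N}|w_l|\le C_N/K$, and*
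$$\nu^{\otimes N}=\sum_lw_l\,\mathbb E\,\hat\nu_l^{\otimes N}\qquad\text{for every }\nu.$$

*Proof.* Expand $\hat\nu_l^{\otimes N}$ and group the index tuples by their pattern of coincidences. A pattern with $b$ distinct indices has weight $x^{N-b}\prod_{i=1}^{b-1}(1-ix)$, where $x=1/l$. Hence $\mathbb E\,\hat\nu_l^{\otimes N}$ is a polynomial in $x$ of degree at most $N-1$, with value $\nu^{\otimes N}$ at $x=0$.

Let $w_l$ be the Lagrange weights for evaluating at $0$ from the $N$ nodes $1/l$. They sum to one. For $l<N$, the only factor of $w_l$ that depends on $K$ is $-l/(K-l)$. ∎

### 7.1 Proof of Theorem 2.1

After conditioning on $X'$, we may assume that $\mu_X$ has mean $\pi$ and that $Z_1,Z_2$ are independent with law $\pi$. Restrict to the support of $\pi$, and put
$$A(y,z)=\mathbf 1_{\{d(y,z)\le t\}},\quad g(y)=\mathbb E\,A(y,Z_1),\quad h(y)=\mathbb E[A(y,Z_1)g(Z_1)],\quad\alpha=\mathbb E\,g(Z_1).$$
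Then $g,h>0$ and $\alpha=\mathbb P(d(Z_1,Z_2)\le t)$. The functions
$$u_y(z)=A(y,z)\sqrt{g(z)/h(y)},\qquad v(z)=\sqrt{g(z)/\alpha}$$
are unit vectors in $L^2(\pi)$, and $\langle u_y,v\rangle=\sqrt{h(y)/\alpha}$. If $d(y,y')>2t$, then $u_y$ and $u_{y'}$ have disjoint supports. Therefore
$$\mathbb P\big(d(Y_1,Y_2)\le2t\big)\ge\mathbb E\langle u_{Y_1},u_{Y_2}\rangle=\mathbb E\big\|\mathbb E[u_{Y_1}|X]\big\|^2\ge\langle\mathbb E\,u_{Y_1},v\rangle^2=\frac{\big(\mathbb E\sqrt{h(Z_1)}\big)^2}{\alpha}.$$
Cauchy–Schwarz gives $\mathbb E[A(y,Z_2)\sqrt{g(Z_2)}]\le\sqrt{g(y)h(y)}$. Hence
$$\mathbb E\sqrt{h(Z_1)}\ge\mathbb E\Big[A(Z_1,Z_2)\sqrt{g(Z_2)/g(Z_1)}\Big]\ge\alpha,$$
where the last step symmetrizes in $Z_1,Z_2$ and uses $x+1/x\ge2$. ∎

### 7.2 Proof of Theorem 2.2

**Step 1: Upper bound.** The score $S_\theta$ is $\lambda$-monotone by Theorem 2.1. Since $d\le\Delta$, we have $S_\theta\ge\operatorname{Kersize}_p\ge\mathcal R$. Nonzero distances are at least 1, so for every $z$,
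$$d(y,y')^{\theta p}\le\max\{1,2^{\theta p-1}\}\big(d(y,z)^p+d(y',z)^p\big).$$
Take $z$ to be an optimal prediction given $X$. This yields $S_\theta^p\le\max\{2,\lambda^p\}\Delta^{(1-\theta)p}\mathcal R^p$.

**Step 2: A layered graph of large girth.** Fix integers $s\ge K\ge2N$ and let $P=[s]\times[K]$. The *rows* of $P$ are the sets $\{i\}\times[K]$. A *transversal* is a $K$-element subset meeting every row at most once. The set $\mathcal T$ of transversals satisfies $s\le|\mathcal T|\le(sK)^K$.

Define a graph $\Gamma_0$ whose level $j\in\{0,\dots,k\}$ consists of the words in $\mathcal T^j\times[s]^{k-j}$. Join words on levels $j$ and $j+1$ if they agree outside position $j+1$. Label this edge by the two letters $(T,i)\in\mathcal T\times[s]$ in that position. Then:

$(*)$ A vertex on level $j<k$ has exactly one edge to level $j+1$ for each $T\in\mathcal T$. A vertex on level $j>0$ has exactly one edge to level $j-1$ for each $i\in[s]$.

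Degrees are at most $2|\mathcal T|$, so $\Gamma_0$ has a proper edge colouring with $c=4|\mathcal T|$ colours. Let $\Omega$ be a $c$-regular graph of girth at least $g=4k\Delta+2$ on at most $8c^g$ vertices, properly edge-coloured with the same colours.

Define $\Gamma$ on $V(\Gamma_0)\times V(\Omega)$ by joining $(v,\omega)$ and $(v',\omega')$ when $vv'$ and $\omega\omega'$ are edges of the same colour. It inherits levels, labels and $(*)$ from $\Gamma_0$. Consecutive edges of a cycle in $\Gamma$ have different colours, so the cycle projects to a closed non-backtracking walk in $\Omega$. Hence $\Gamma$ has girth at least $g$.

**Step 3: The target space.** Place a copy of $P$, called a *cell*, at each vertex of $\Gamma$. In a cell on level $j$, distinct points have distance $2^{k-j}$ if they lie in different rows, and $2^{k-j+1}$ otherwise. This is a metric.

For each edge between levels $j$ and $j+1$ with label $(T,i)$, glue the transversal $T$ of the level-$j$ cell bijectively to row $i$ of the other cell. Both sets are equilateral with side $2^{k-j}$, so the gluing is an isometry.

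By $(*)$, each point on level $j>0$ is glued to exactly one point on level $j-1$. Each class of glued points is therefore a tree of depth at most $k$, with a unique *root* on level 0. Let $\mathcal Y$ be the set of classes. Then
$$|\mathcal Y|=sK\cdot s^k\,|V(\Omega)|,\qquad\log|\mathcal Y|=O\big(k\Delta K\log(sK)\big).\tag{7.1}$$

A *chain* consists of moves between distinct points of a cell, which cost the cell distance, and crossings between glued points, which are free. Let $d$ be the least cost of a chain, truncated at $\Delta$. Every move costs at least 1, so $\mathcal Y\in\mathfrak Y_\Delta$.

Let $\nu_v$ be the image in $\mathcal Y$ of the uniform measure on the cell $v$. Let $\nu_e$ be the image of the uniform measure on the set glued along the edge $e$.

**Step 4: Optimal errors on the first and last levels.** We claim that
$$R(\nu_o)\ge(1-1/s)\Delta^p\ \text{ for $o$ on level }0,\qquad R(\nu_e)\le1\ \text{ for $e$ between levels }k-1\text{ and }k.\tag{7.2}$$
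For the second bound, predict a point in another row of the level-$k$ cell.

For the first, fix $z\in\mathcal Y$, with root in the cell $w$. Suppose that a point $x$ of the cell $o$ satisfies $d(x,z)<\Delta$. Some chain from $x$ to the root of $z$ then has cost below $\Delta$, and hence at most $\Delta-1$ moves. Each of its at most $\Delta$ runs of crossings can be shortened to at most $2k$ crossings. The chain thus stays in the ball of radius $2k\Delta$ about $o$ in $\Gamma$. This ball is a tree.

If the chain crosses an edge, moves within a cell and crosses the same edge back, replace this excursion by at most one move. The cost does not increase, because the gluing is an isometry. Repeating this makes the chain follow the tree path from $o$ to $w$.

The chain makes no move in $o$, since that would cost at least $\Delta$. So either $w=o$ and $x$ is the root of $z$, or $x$ lies in the transversal labelling the first edge of that path. In both cases at most $K$ of the $sK$ points $x$ qualify. This proves (7.2).

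**Step 5: Exact matching of replicate laws.** A *design* is a finitely supported positive measure $\mathfrak m$ on the set of distributions on $\mathcal Y$. After normalization it is the law of $\mu_X$ for some $(Y,X)$, and we write $S(\mathfrak m)$ for the corresponding score. This number depends only on
$$\Lambda(\mathfrak m)=\int\mu^{\otimes N}\,\mathfrak m(d\mu).$$

For $0\le j<k$, take a uniform vertex $v$ on level $j$ and a uniform edge $e$ between levels $j$ and $j+1$. Let $\mathfrak a_j$, $\mathfrak b_j$ and $\mathfrak e_{j,l}$ be the laws of $\nu_v$, $\nu_e$ and $\widehat{(\nu_v)}_l$, respectively.

With probability at least $1-K^2/(2s)$, $K$ independent uniform points of $P$ lie in distinct rows. Given this event they form a uniform transversal. By $(*)$, in the total variation norm,
$$\|\mathfrak e_{j,K}-\mathfrak b_j\|\le K^2/s.\tag{7.3}$$
By Lemma 7.1, the signed measure $\mathfrak c_j=\sum_lw_l\mathfrak e_{j,l}-\mathfrak b_j$ has total mass zero and satisfies
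$$\|\mathfrak c_j\|\le\eta:=2C_N/K+K^2/s,\qquad\Lambda(\mathfrak a_j)=\Lambda(\mathfrak b_j+\mathfrak c_j).$$
Split $\mathfrak c_j=\mathfrak c_j^+-\mathfrak c_j^-$ into its positive and negative parts, and set
$$\mathfrak r_j=\sum_{i<j}\mathfrak c_i^++\sum_{j\le i<k}\mathfrak c_i^-,\qquad0\le j\le k.$$
All $\mathfrak r_j$ have the same mass $\rho\le k\eta$, and $\mathfrak r_{j+1}-\mathfrak r_j=\mathfrak c_j$. Hence $\Lambda(\mathfrak a_j+\mathfrak r_j)=\Lambda(\mathfrak b_j+\mathfrak r_{j+1})$. Every $N$-replicate score therefore satisfies
$$S(\mathfrak a_j+\mathfrak r_j)=S(\mathfrak b_j+\mathfrak r_{j+1}).\tag{7.4}$$

**Step 6: Iteration.** Let $S$ be $\lambda$-monotone with width $D$, and let $j\le k-2$. Realize $\mathfrak b_j+\mathfrak r_{j+1}$ by an input that is either an edge $e$ or an atom of $\mathfrak r_{j+1}$. Degrade this input by replacing $e$ with its endpoint $v$ on level $j+1$. By $(*)$, $v$ is uniform, and $\nu_v$ is the average of $\nu_e$ over the $s$ edges from $v$ to level $j$. Thus
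$$S(\mathfrak b_j+\mathfrak r_{j+1})\le\lambda\,S(\mathfrak a_{j+1}+\mathfrak r_{j+1}).$$
Together with (7.4), this gives $S(\mathfrak a_0+\mathfrak r_0)\le\lambda^{k-1}S(\mathfrak b_{k-1}+\mathfrak r_k)$. Both designs have mass $1+\rho$. The width condition, (7.2) and $R\le\Delta^p$ now give
$$(1-1/s)\Delta^p\le\lambda^{p(k-1)}D^p(1+\rho\Delta^p).$$
Take $s=K^3$ and let $K\to\infty$, so that $\rho\to0$. The resulting lower bound on $D$ tends to $\Delta/\lambda^{k-1}=\lambda\Delta^{1-\theta}$. ∎

### 7.3 Proof of Theorem 2.4

Use the same space with $K=\lceil Ck\rceil$ and $s=\lceil kK^2\Delta^p\rceil$, where $C=C(N,p)$ is large. Let $H$ satisfy (2.1). Then $0\le\mathbb E\,H(\hat\nu_l)\le2^pH(\nu)$, so Lemma 7.1 gives
$$H(\nu)\le(1+C_N/K)\,\mathbb E\,H(\hat\nu_K)+2^pC_NK^{-1}H(\nu).$$
By the choice of $K$, it follows that $H(\nu)\le(1+1/k)\,\mathbb E\,H(\hat\nu_K)$.

Put $a_j=\int H\,d\mathfrak a_j$ and $b_j=\int H\,d\mathfrak b_j$. From (7.3) and $H\le D^p\Delta^p$, then (2.1), and then (7.2), we obtain
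$$a_j\le(1+1/k)(b_j+D^p/k),\qquad b_j\le\lambda^pa_{j+1}\quad(j\le k-2),\qquad b_{k-1}\le D^p.$$
Hence $\Delta^p/2\le a_0\le2e\lambda^{pk}D^p$, and so $D\ge\Delta^{1-\theta}/(4e)$.

By (7.1), $\log|\mathcal Y|\le C'2^kk^3$ with $C'=C'(N,p)$. The largest $k$ with $C'2^kk^3\le\log n$ has $\Delta\ge c\log n/(\log\log n)^3$. ∎

### 7.4 Proof of Theorem 2.5

For a concave polynomial $H$ of degree at most $N$ on the simplex, define the nonnegative quadratic form $Q_\mu=-H''(\mu)$ and the quantities
$$B(\nu\|\mu)=H(\mu)+H'(\mu)(\nu-\mu)-H(\nu),\qquad J(\mu,\nu)=H\Big(\frac{\mu+\nu}2\Big)-\frac{H(\mu)+H(\nu)}2,$$
$$\Sigma(\mu,\nu)=B(\nu\|\mu)+B(\mu\|\nu)=\int_0^1Q_{\mu+t(\nu-\mu)}(\nu-\mu)\,dt.$$

**Lemma 7.2 (Chain inequality).** *We have $\Sigma\le4N^2J$. Moreover, for all $\mu_0,\dots,\mu_L$,*
$$J(\mu_0,\mu_L)\le\tfrac12N^2L\sum_{l=1}^L\Sigma(\mu_{l-1},\mu_l).$$

*Proof.* The concave function $\varphi(t)=H(\mu+t(\nu-\mu))-(1-t)H(\mu)-tH(\nu)$ maps $[0,1]$ into $[0,2J]$. Markov's inequality gives $\Sigma=\varphi'(0)-\varphi'(1)\le4N^2J$.

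Next, $G(t)=B(\mu+t(\nu-\mu)\|\mu)$ is convex with $G(0)=G'(0)=0$. Hence $0\le G'\le2G(1)$ on $[0,\frac12]$. Markov's inequality for $G'$ gives
$$Q_\mu(\nu-\mu)=G''(0)\le4N^2B(\nu\|\mu).$$
Let $\gamma$ be the polygonal path through $\mu_0,\dots,\mu_L$, and put $u(\tau)=B(\mu_0\|\gamma(\tau))$. By Cauchy–Schwarz,
$$|u'|=\big|H''(\gamma)[\gamma',\mu_0-\gamma]\big|\le2N\sqrt{u\,Q_\gamma(\gamma')}.$$
So $\sqrt u$ increases by at most $N\sqrt{\Sigma(\mu_{l-1},\mu_l)}$ on the $l$-th segment. Sum over $l$, apply Cauchy–Schwarz, and use $J(\mu_0,\mu_L)\le\frac12B(\mu_0\|\mu_L)$. ∎

**Step 1: Lower bound.** Let $H$ satisfy (2.1) with $\lambda=1$ on $\{0,\dots,\Delta\}$. Then $H$ vanishes at point masses. For neighbouring integers $x,y$,
$$B(\delta_y\|\delta_x)=\lim_{t\downarrow0}H\big((1-t)\delta_x+t\delta_y\big)/t\le D^p.$$
Lemma 7.2 gives $(\Delta/2)^p\le J(\delta_0,\delta_\Delta)\le N^2\Delta^2D^p$. Since also $D\ge1$, the lower bound follows.

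**Step 2: A convex polynomial imitating $t^2/\sigma$.** Below, constants depend only on $p$. Put $a=\lceil p\rceil+5\ge8$. If $N<2a+2$, the kernel $\Delta^{p-2}\|y-y'\|^2$ is monotone with $D^p\le4\Delta^{p-2}$, which suffices. Otherwise let $M=\lfloor(N-2)/a\rfloor\ge2$ and $\epsilon=2/M^2\le C/N^2$.

The Fejér kernel defines a polynomial $U$ of degree $M-1$ by
$$U(\sin^2\vartheta)=\frac{\sin^2M\vartheta}{M^2\sin^2\vartheta}.$$
It satisfies $U(0)=1$ and $0\le U(\sigma)\le\min\{1,1/(M^2\sigma)\}$ on $[0,1]$. Markov's inequality gives $|U'|\le M^2$ and $|U''|\le2M^4$.

Define the polynomials $V=U^a$ and $W=(1-V)/\sigma$. On $[\epsilon,1]$ we have $V\le\frac12$, $|V'|\le CM^2U^{a-1}$ and $|V''|\le CM^4U^{a-2}$. Using $M^2\sigma U\le1$, we obtain there
$$\frac1{2\sigma}\le W\le\frac1\sigma,\qquad\sigma^2|W'|+\sigma^3|W''|\le C,$$
$$|(1/W)''|+|(\sigma V)''|\le C\big(|V'|+\sigma|V''|+\sigma V'^2\big)\le C_0M^2U^{a-3}.$$
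Choose a polynomial $\psi$ with $\psi''=C_0M^2U^{a-3}$ and $\psi'(1)=0$, and set
$$\Psi(\sigma,t)=t^2W(\sigma)+\psi(\sigma)\qquad\text{on }\ \mathcal K=\{\epsilon\le\sigma\le1,\ |t|\le\sigma\}.$$
Its degree is at most $aM+2\le N$. We have $\Psi_{tt}=2W>0$, and the Hessian determinant is
$$2W\big(\psi''-t^2W^2(1/W)''\big)\ge0,$$
because $|t|W\le1$. So $\Psi$ is convex on $\mathcal K$.

Also $|\psi'|\le C_0M^2\int_\epsilon^\infty(M^2\sigma)^{-2}d\sigma\le C_0$. With $\kappa(\sigma)=\Psi(\sigma,\pm\sigma)=\sigma(1-V)+\psi$, these estimates give, on $\mathcal K$,
$$|\nabla\Psi|\le C,\qquad\|\nabla^2\Psi\|\le C/\epsilon,\qquad0\le\kappa''(\sigma)\le C\epsilon^{-1}(\epsilon/\sigma)^{a-3}.\tag{7.5}$$

**Step 3: A path between two corners.** Define $\gamma:\mathbb R\to\mathcal K$ by
$$\gamma(u)=(\epsilon,\epsilon u)\ \text{ for }|u|\le1,\qquad\gamma(u)=\frac{\epsilon}{v(u)}(1,\operatorname{sgn}u)\ \text{ for }|u|\ge1,$$
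where $v(u)=\max\{2-|u|,\epsilon\}$. Thus $\gamma(u)=(1,\pm1)$ for $\pm u\ge2$. Put
$$\beta(u,u')=\big\langle\nabla\Psi(\gamma(u))-\nabla\Psi(\gamma(u')),\,\gamma(u)-\gamma(u')\big\rangle.$$
By (7.5), $\beta\le C$. We claim that
$$\beta(u,u')\le C(\epsilon h^2+h^{p+1})\qquad\text{if }h=|u-u'|\le\tfrac12.\tag{7.6}$$
If $u,u'\in[-\frac32,\frac32]$, this follows from the Hessian bound, since $\gamma$ is $C\epsilon$-Lipschitz there.

Otherwise $u,u'$ have the same sign and $|u|,|u'|\ge1$. Let $v\ge v'$ be their two values of $v(\cdot)$, so that $v-v'\le h$. Substituting $\sigma=\epsilon/\tau$ in (7.5) gives
$$\beta=\Big(\frac\epsilon{v'}-\frac\epsilon v\Big)\int_{\epsilon/v}^{\epsilon/v'}\kappa''(\sigma)\,d\sigma\le C\Big(\frac\epsilon{v'}-\frac\epsilon v\Big)h\,v^{a-5}.$$
If $v\ge2h$, the bracket is at most $2\epsilon h/v^2$, so $\beta\le C\epsilon h^2$. If $v<2h$, the bracket is at most 1, so $\beta\le Ch^{a-4}\le Ch^{p+1}$. This proves (7.6).

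**Step 4: Averaging over directions, scales and shifts.** For $f:\mathcal Y\to\mathbb R$, let
$$H_f(\mu)=\int\Psi(\gamma\circ f)\,d\mu-\Psi\Big(\int\gamma\circ f\,d\mu\Big).$$
This is a concave polynomial of degree at most $N$ that vanishes at point masses. Jensen's inequality and the tangent bound at $\delta_z$ give, for every $z\in\mathcal Y$,
$$\iint H_f\Big(\frac{\delta_y+\delta_{y'}}2\Big)\mu(dy)\mu(dy')\le H_f(\mu)\le\int\beta(f(y),f(z))\,\mu(dy).\tag{7.7}$$
The integrand on the left is nonnegative. It equals $W(1)\ge\frac12$ when one of $f(y),f(y')$ is at most $-2$ and the other is at least $2$.

Let $\xi$ be a standard Gaussian vector, put $f(y)=\langle\xi,y\rangle/r-b$, and define
$$H=\mathbb E_\xi\int_0^\Delta r^{p-1}\int_{\mathbb R}H_f\,db\,dr.$$
Fix distinct $y,y'$, and let $\ell=|\langle\xi,y-y'\rangle|$ and $h=\ell/r$.

The quantity $\beta(f(y),f(y'))$ vanishes outside a set of shifts $b$ of measure $h+4$. By (7.6) and $\beta\le C$, its integral against $r^{p-1}db\,dr$ is at most
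$$C\int_0^{2\ell}\ell r^{p-2}dr+C\int_{2\ell}^\infty\frac{\ell^{p+1}}{r^2}dr+C\epsilon\ell^2\int_0^\Delta r^{p-3}dr\le C\big(\ell^p+\epsilon\Delta^{p-2}\ell^2\big).$$
For $r\le\ell/5$, the left integrand of (7.7) is at least $\frac12$ on a set of shifts of measure $h-4\ge1$. Its integral is therefore at least $c\min\{\ell,\Delta\}^p$.

Now $\ell$ is distributed as $\|y-y'\|$ times the modulus of a standard normal variable, and $1\le\|y-y'\|\le\Delta$. Averaging over $\xi$ and choosing $z$ optimally in (7.7) gives
$$cR\le H\le C(1+\epsilon\Delta^{p-2})R.$$
The coefficients of a polynomial of degree at most $N$ are linear combinations of finitely many of its values. Hence $H$ is again a concave polynomial of degree at most $N$, and $H/c$ defines the required score. ∎

### 7.5 Proof of Proposition 2.6

For the upper bound take $F(y,y')=\|y-y'\|_2^p$, which is monotone by [14]. Its width is at most $2m^{1/2-1/q}$, by (1.1) and $\|\cdot\|_q\le\|\cdot\|_2\le m^{1/2-1/q}\|\cdot\|_q$.

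For the lower bound let $H$ satisfy (2.1) with $\lambda=1$, and put $L=\lfloor\sqrt m/N^2\rfloor$. Since $D\ge1$, we may assume $L\ge1$. Map $\mathbb Z_{2L}^m$ into $\mathcal Y$ by replacing each coordinate $x_i$ with its cyclic distance $|x_i|$ from 0.

Let $\mu_i(x)$ be the image of the uniform measure on $x+\{0\}^i\times\{0,1\}^{m-i}$. Put $a_i=\mathbb E\,H(\mu_i(x))$ for uniform $x$. Then $a_0\le D^pm^{p/q}$ and $a_m=0$. Since $\mu_{i-1}(x)$ is the midpoint of $\mu_i(x)$ and $\mu_i(x+e_i)$,
$$a_{i-1}-a_i=\mathbb E\,J\big(\mu_i(x),\mu_i(x+e_i)\big)\ge0.$$
Choose $i$ for which this difference is at most $a_0/m$. Let $\bar\mu(x)$ be the midpoint of $\mu_i(x)$ and $\mu_i(x+Le_i)$. The two parts of Lemma 7.2 give
$$\mathbb E\,H(\bar\mu(x))\le a_i+2N^4L^2a_0/m\le3a_0.$$

Under the two halves of $\bar\mu(x)$, the $i$-th coordinate equals $|x_i|$ and $L-|x_i|$, respectively. The mean distance between these values is at least $L/2$, by the trapezoidal rule for the convex function $t\mapsto|L-2t|$. Jensen's inequality therefore gives $\mathbb E\,R(\bar\mu(x))\ge(L/4)^p$. It follows that $(L/4)^p\le3D^pm^{p/q}$, and hence
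$$D\ge\frac{L}{12\,m^{1/q}}\ge\frac{m^{1/2-1/q}}{24N^2}.\qquad∎$$
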